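# Which Norm for Error-based Thresholding? Sharp Recovery and Undecidability in Learned ISTA

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-based thresholding (EBT) sets each threshold of learned ISTA to a multiple of the $\ell_\phi$ norm of the back-projected residual. We ask for which norms one constant multiplier recovers all sparse codes under the usual coherence condition. For general dictionaries the answer is exactly $\phi=\infty$. This rule attains the rate $(2s-1)\mu$ of LISTA with oracle thresholds, and it is automatically faster on sparser codes. For tight frames the answer is exactly $\phi\in\{2,\infty\}$. For $\phi=1$, the published convergence theorem is false, and the iteration is in fact Turing complete. On one fixed, arbitrarily incoherent tight frame, with exactly the prescribed weights and multiplier, it is undecidable whether a given sparse code is recovered.

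## 1. Introduction

In sparse coding one observes $y=Ax^\star$, with $A\in\mathbb R^{m\times n}$ and $m<n$, and seeks the sparse vector $x^\star$. Learned ISTA (LISTA) [3] unrolls iterative soft thresholding [2] into a network. Its guarantees [4, 5] use thresholds proportional to the true error, which the network cannot observe. Li, Wu, Guo and Zhang [1] replace this error by a norm of the back-projected residual. They argue that the remaining multiplier is then *disentangled* from the error, so that one constant serves every layer and every code. They state their theorems for the $\ell_1$ norm and experiment with both $\ell_1$ and $\ell_2$. Similar $\ell_1$ quantities drive HyperLISTA [6] and NA-ALISTA [7].

Which norms actually permit this disentanglement? We answer the question for every $\phi\in[1,\infty]$. The maximum norm always works, up to the sharp coherence bound. The Euclidean norm works on tight frames but not in general, and every other norm fails even on tight frames. We then show that the $\ell_1$ rule can run an arbitrary computer program through its single scalar threshold. Consequently, no decidable condition characterizes the codes that it recovers.

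## 2. Preliminary Knowledge

Let $\mathrm{sh}_b(z)=\mathrm{sign}(z)(|z|-b)_+$, applied entrywise. LISTA with coupled weights starts at $x^{(0)}=0$ and computes
$$x^{(t+1)}=\mathrm{sh}_{b^{(t)}}\big(x^{(t)}+U^{(t)}(y-Ax^{(t)})\big).$$
A code is $s$-sparse if it has at most $s$ nonzero entries.

**Definition 1** [4, 5]. The generalized coherence $\mu=\mu(A)$ is the minimum of $\max_{i\ne j}|(UA)_{ij}|$ over all $U$ such that $UA$ has unit diagonal. The set of minimizers is $\mathcal W(A)$.

The absolute value is omitted from the definition in [1], but the proofs there use it. The benchmark for EBT is the following result.

**Lemma 1** [4]. *Suppose $(2s-1)\mu<1$ and $U^{(t)}\in\mathcal W(A)$. Let $b^{(t)}=\mu\sup\|x^{(t)}-x^\star\|_1$, where the supremum is over $s$-sparse codes with $\|x^\star\|_\infty\le B$. Then every such code satisfies $\|x^{(t)}-x^\star\|_2\le sB\,((2s-1)\mu)^t$.*

A *tight frame* is a matrix $A$ with unit columns and $AA^T=\kappa I$, where $\kappa=n/m$ is its *redundancy*. For a tight frame, $A^T$ is a multiple of the pseudoinverse.

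The *simplex* $\Delta_q\in\mathbb R^{q\times(q+1)}$ is the tight frame whose columns have pairwise inner products $-1/q$. Its columns sum to zero, and $\mu(\Delta_q)=1/q$ by Lemma 2 in Appendix B. When $q=2s-1$, two different $s$-sparse codes therefore have the same observation. This is the familiar reason that the condition $(2s-1)\mu<1$ cannot be weakened for any decoder.

## 3. Methods

We study EBT-LISTA with the same parameters at every layer:
$$x^{(t+1)}=\mathrm{sh}_{b^{(t)}}\big(x^{(t)}+g^{(t)}\big),\qquad g^{(t)}=U(y-Ax^{(t)}),\qquad b^{(t)}=\rho\,\|g^{(t)}\|_\phi. \tag{1}$$
We say that (1) *recovers* $x^\star$ if $x^{(t)}\to x^\star$ from $x^{(0)}=0$.

Theorem 1 of [1] asserts linear convergence when
$$\phi=1,\qquad U\in\mathcal W(A),\qquad \rho=\frac{\mu}{1-\mu s},\qquad (2s-1)\mu<1. \tag{2}$$
For an error $e$ supported on $S$, its proof bounds $\|(I-UA)e\|_1$ by $|S|\mu\|e\|_1$. This counts only the rows in $S$, and the omitted rows can dominate.

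**Proposition 1.** *Assume (2). If $n\ge2m$, some nonzero $1$-sparse code gives $x^{(t)}=0$ for all $t$. If $A$ is a tight frame with $n/m\ge1/\mu$ and $U=A^T$, every code gives $x^{(t)}=0$ for all $t$.*

High Kronecker powers of $\Delta_q$ satisfy the second hypothesis, so that theorem also fails in its probabilistic form.

The maximum norm is unaffected by the number of rows outside the support. We therefore propose
$$b^{(t)}=\rho\,\|U(y-Ax^{(t)})\|_\infty,\qquad \rho_s\le\rho<1,\qquad \rho_s:=\frac{s\mu}{1-(s-1)\mu}. \tag{3}$$
This interval is nonempty precisely in the range $(2s-1)\mu<1$. The rule needs no amplitude bound and keeps no memory of earlier layers.

## 4. Theoretical Analysis

We first classify the norms and then examine $\phi=1$. All proofs are in Appendix B.

### 4.1. EBT with the maximum norm

**Theorem 1 (Convergence for $\phi=\infty$).** *Suppose $(2s-1)\mu<1$ and $U\in\mathcal W(A)$, and use (3). If $x^\star$ has $k$ nonzero entries, $1\le k\le s$, then $\mathrm{supp}(x^{(t)})\subseteq\mathrm{supp}(x^\star)$ and*
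$$\|x^{(t)}-x^\star\|_\infty\le3c^t\|x^\star\|_\infty,\qquad c=\rho+(1-\rho)(k-1)\mu .$$
*On simplex dictionaries, the factor $c$ is attained for every such $k$ and $\rho$.*

For $\rho=\rho_s$ and $k=s$ we get $c=(2s-1)\mu$, the rate of Lemma 1. For every $k<s$, the same network has a strictly smaller factor. Thus the maximum norm provides the adaptivity to sparsity that [1] sought.

### 4.2. EBT with a finite exponent

**Theorem 2 (Convergence for $\phi=2$ on tight frames).** *Let $A$ be a tight frame with $U=A^T\in\mathcal W(A)$, and suppose $\gamma:=1-(2s-1)\mu>0$. Take $\phi=2$ and $\rho=\mu\sqrt{sm/(n(1-(s-1)\mu))}$. Then every $s$-sparse code satisfies*
$$\|x^{(t)}-x^\star\|_2\le\gamma^{-1}(1-\gamma^2/4)^t\|x^\star\|_2 .$$

One might hope to repair the remaining norms by tuning $\rho$ to the dictionary. This is impossible, even for $s=1$ and arbitrarily small coherence.

**Theorem 3 (No multiplier works).** *Let $1\le\phi<\infty$ and let $q\ge4$ be an integer. There are a dictionary with $\mu(A)=1/q$ and $U=A^T\in\mathcal W(A)$, and two $1$-sparse codes, such that no $\rho\ge0$ recovers both codes. If $\phi\ne2$, the dictionary can be chosen to be a tight frame.*

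Call $\phi$ *admissible* for a class of pairs $(A,U)$ if, for each pair and each $s$ with $(2s-1)\mu<1$, some $\rho$ recovers all $s$-sparse codes. Theorems 1–3 give the classification.

**Corollary 1.** *For the class of all pairs with $U\in\mathcal W(A)$, the only admissible exponent is $\infty$. For tight frames with $U=A^T\in\mathcal W(A)$, the admissible exponents are exactly $2$ and $\infty$.*

### 4.3. EBT with the $\ell_1$ norm

A *two-counter machine* is a finite program acting on two nonnegative integers. Each instruction increments a counter, or tests a counter for zero and decrements it otherwise, or halts. On input $N$ the counters start at $(N,0)$. There is a fixed machine whose set of halting inputs is undecidable [16].

**Definition 2.** Iteration (1) *simulates* a machine at sparsity $s$ if, from each input $N$, one can compute a rational $s$-sparse code $x^\star$ with the following properties:

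- The iterates are bounded and have exactly the support and signs of $x^\star$ for all $t\ge1$.
- If the machine halts on $N$, then $x^{(t)}\to x^\star$ at a linear rate.
- If it does not halt, then $x^{(t)}$ has no limit.

**Theorem 4 (Turing completeness for $\phi=1$).** *For every two-counter machine there are an integer $s$ and constants $\mu_0,C>0$ such that (1), with $\phi=1$ and $\rho=\mu/(1-\mu s)$, simulates the machine at sparsity $s$ in each of the following settings.*

*(a) For every integer $q\ge1/\mu_0$, it does so on some tight frame $A$ with algebraic entries, $\mu(A)=1/q$ and $U=A^T\in\mathcal W(A)$.*

*(b) For every rational dictionary $A$ with $\mu\le\mu_0$ and $n\ge\mu^{-s-2}$, it does so with some rational $U$ such that $UA$ has unit diagonal and off-diagonal entries of modulus at most $\mu+C\mu^2$.*

Part (a) uses exactly the parameters (2). Part (b) shows that no special dictionary is needed if the weights may be slightly suboptimal. For example, it applies with high probability to random $\pm1$ matrices of size $m\times m^s$ as $m\to\infty$. For these, $\mu\to0$ by Hoeffding's inequality, and $\mu^2\ge1/(2m)$ by (5) below.

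Applying (a) to a machine with an undecidable halting set gives the following.

**Corollary 2.** *There is an absolute constant $s$ such that, for every $\epsilon>0$, some tight frame with $(2s-1)\mu<\epsilon$ and $U=A^T\in\mathcal W(A)$ has both properties below.*

1. *With $\phi=\infty$ or $\phi=2$, the multipliers of Theorems 1 and 2 recover every $s$-sparse code.*
2. *With the parameters (2), no algorithm decides whether a given rational $s$-sparse code is recovered.*

## 5. Conclusion

The norm determines whether the multiplier of EBT can be disentangled from the error. The maximum norm gives the oracle rate throughout the sharp coherence range. The Euclidean norm suffices on tight frames, whereas the $\ell_1$ norm can make recovery undecidable there.

Our negative results are worst-case statements about parameters shared by all layers. They do not contradict the experiments of [1], which train every layer separately. We have not treated layer-dependent parameters or support selection.

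## Appendix A. Related works

The guarantees in [6, 7] use thresholds defined through the true error. The residual norms used in those networks are surrogates that the guarantees do not cover. Other work avoids the true error through geometric schedules [11] or order statistics [12, 13], rather than through the norm feedback (1).

Comparing correlations with a fraction of the largest one is the selection rule of weak greedy algorithms. The support argument in Theorem 1, including the constant $\rho_s$, comes from that theory [8, 9]. SpaRSA [10] uses such a fraction to choose the next Lasso subproblem. The new part of Theorem 1 is the sharp contraction when the threshold is reset after every shrinkage step.

The iteration in Theorem 2 is the square-root Lasso iteration of [14], and we use the descent inequality of that paper. We add a recovery rate under the sharp coherence condition. Euclidean residual thresholds also appear in approximate message passing [15], with an additional memory term.

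Universality is classical for recurrent networks with freely chosen weights [17, 18], and related results hold for learning dynamics [19, 20]. Passing a network sequentially through one delayed unit appears in [21], with time-varying weights. In Theorem 4(a) the weights are constant, $UA$ is a multiple of an orthogonal projection, and the active set never changes. The construction uses two standard tools: the controllable canonical form of a linear system and the Naimark complement of a frame.

## Appendix B. Theoretical Analysis

Write $G=UA$, $S=\mathrm{supp}(x^\star)$ and $e^{(t)}=x^\star-x^{(t)}$, so that $g^{(t)}=Ge^{(t)}$. Let $\delta_i$ be the $i$-th standard basis vector and $\mathbf 1$ the all-ones vector. Define
$$d^{(t)}=x^{(t+1)}-x^{(t)},\qquad w^{(t)}=g^{(t)}-d^{(t)}.$$
The definition of shrinkage gives
$$\|w^{(t)}\|_\infty\le b^{(t)},\qquad w_i^{(t)}=b^{(t)}\mathrm{sign}(x_i^{(t+1)})\ \text{ if }x_i^{(t+1)}\ne0,\qquad g^{(t+1)}=w^{(t)}+(I-G)d^{(t)}. \tag{4}$$

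**Lemma 2.** *Suppose $A$ has unit columns with pairwise inner products of modulus at most $1/q$, and some $q+1$ columns sum to zero. Then $\mu(A)=1/q$ and $A^T\in\mathcal W(A)$.*

**Proof.** Let $T$ index those columns and fix $i\in T$. If $UA$ has unit diagonal, then $\sum_{j\in T\setminus\{i\}}(UA)_{ij}=-1$. Hence $\mu\ge1/q$, and $A^T$ attains this value. ∎

### B.1. Proof of Proposition 1

It suffices to show $b^{(0)}\ge\|g^{(0)}\|_\infty$, since then $0$ is a fixed point. As $G$ has rank at most $m$, we have $n=\mathrm{tr}\,G\le\sqrt m\|G\|_F$. Some column $i$ therefore satisfies
$$\sum_{j\ne i}G_{ji}^2\ge n/m-1. \tag{5}$$
If $n\ge2m$, this gives $\|G\delta_i\|_1\ge1/\mu$. For $x^\star=\delta_i$ we obtain $b^{(0)}\ge\rho/\mu\ge1=\|g^{(0)}\|_\infty$.

For a tight frame and $g=A^Ty$,
$$\|g\|_1\|g\|_\infty\ge\|g\|_2^2=\kappa\|y\|_2^2\ge\kappa\|g\|_\infty^2 .$$
Thus $b^{(0)}\ge\mu\kappa\|g\|_\infty\ge\|g\|_\infty$. ∎

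### B.2. Proof of Theorem 1

Put $\nu=(k-1)\mu<1/2$, $\lambda_t=\|g^{(t)}\|_\infty$ and $D_t=\|d^{(t)}\|_\infty$.

*Support.* If $e^{(t)}$ is supported on $S$, then $\lambda_t\ge(1-\nu)\|e^{(t)}\|_\infty$. For $j\notin S$ it follows that
$$|g_j^{(t)}|\le k\mu\|e^{(t)}\|_\infty\le\rho_k\lambda_t\le\rho\lambda_t=b^{(t)} .$$
By induction, all iterates are supported on $S$. Since $\rho<1$, the maximum defining $\lambda_t$ is attained on $S$.

*The residual.* By (4), $|g_i^{(t+1)}-w_i^{(t)}|\le\nu D_t$ for $i\in S$. Therefore
$$\lambda_{t+1}\le b^{(t)}+\nu D_t=\rho\lambda_t+\nu D_t. \tag{6}$$

*The step.* We claim that
$$D_{t+1}\le\max\{(1-\rho)\lambda_{t+1},\ 2\nu D_t\}. \tag{7}$$
Fix $i\in S$. If $x_i^{(t+1)}=0$, then $|d_i^{(t+1)}|=(|g_i^{(t+1)}|-b^{(t+1)})_+\le(1-\rho)\lambda_{t+1}$.

Suppose $x_i^{(t+1)}>0$; the negative case is symmetric. The inequality $\mathrm{sh}_b(z)\le(z-b)_+$ gives $d_i^{(t+1)}\le(1-\rho)\lambda_{t+1}$. For the other direction, use $w_i^{(t)}=b^{(t)}$, the inequality $\mathrm{sh}_b(z)\ge z-b$, and (6):
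$$d_i^{(t+1)}\ge g_i^{(t+1)}-b^{(t+1)}\ge b^{(t)}-\nu D_t-\lambda_{t+1}\ge-2\nu D_t .$$
This proves (7).

*Induction.* We have $c=\nu+\rho(1-\nu)\ge\nu+k\mu\ge2\nu$ and $D_0=(1-\rho)\lambda_0$. Suppose
$$\lambda_t\le c^t\lambda_0,\qquad D_t\le(1-\rho)c^t\lambda_0 .$$
Then (6) gives the first inequality at $t+1$, and (7) gives the second. Since $\lambda_0\le(1+\nu)\|x^\star\|_\infty$,
$$\|e^{(t)}\|_\infty\le\frac{1+\nu}{1-\nu}\,c^t\|x^\star\|_\infty\le3c^t\|x^\star\|_\infty .$$

*Sharpness.* Take $A=\Delta_q$, $U=A^T$ and $x^\star=\mathbf 1_S$. If $e^{(t)}=a\mathbf 1_S$ with $0<a\le1$, then $g_i^{(t)}=\lambda_t=(1-\nu)a$ on $S$. Each active entry increases by $(1-\rho)(1-\nu)a=(1-c)a$. Hence $e^{(t)}=c^t\mathbf 1_S$. ∎

### B.3. Proof of Theorem 2

Put $\nu=(s-1)\mu$ and $\tau=\mu\sqrt{s/(1-\nu)}$. We drop the layer index, mark the next layer by a prime, and write $r=\|Ae\|_2$. Tightness gives $b=\tau r$.

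The eigenvalues of $G_{SS}$ lie in $[1-\nu,1+\nu]$. If $e$ is supported on $S$, then $\|e\|_1\le r\sqrt{s/(1-\nu)}$, so $|g_j|\le\mu\|e\|_1\le b$ for $j\notin S$. Thus all iterates are supported on $S$. The same bound gives $\tau\|e\|_1\le\rho_sr$, so
$$\Phi:=r+\tau(\|x\|_1-\|x^\star\|_1)\quad\text{satisfies}\quad(1-\rho_s)r\le\Phi\le2r .$$

We have
$$r(r'-r)\le\tfrac12(r'^2-r^2)=-\langle g,d\rangle+\tfrac12\|Ad\|_2^2,$$
and (4) gives $b(\|x'\|_1-\|x\|_1)\le\langle w,d\rangle$. Adding these inequalities yields
$$r(\Phi'-\Phi)\le-\tfrac12(1-\nu)\|d\|_2^2 .$$
Moreover,
$$\|d\|_2\ge\|g_S\|_2-\sqrt s\,b\ge\big(\sqrt{1-\nu}-\sqrt s\,\tau\big)r=\frac{\gamma r}{\sqrt{1-\nu}} .$$
If $r=0$, recovery is already exact. Otherwise $\Phi'\le\Phi-\gamma^2r/2\le(1-\gamma^2/4)\Phi$.

Initially $\Phi\le\sqrt{1+\nu}\,\|x^\star\|_2$. At every layer, $\|e\|_2\le r/\sqrt{1-\nu}\le\sqrt{1-\nu}\,\Phi/\gamma$. The stated bound follows. ∎

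### B.4. Proof of Theorem 3

Throughout, $U=A^T$. In a block-diagonal dictionary, a code supported in one block evolves exactly as it would for that block alone. We use two blocks and test the code $\delta_1$ in each.

For a matrix $F$ with unit columns, let $\mu_F$ be the largest off-diagonal modulus in $F^TF$, and put $\Gamma(F)=\|F^TF\delta_1\|_\phi\ge1$. Kronecker products preserve tightness, multiply both $\Gamma$ and the redundancy, and take the maximum of the values $\mu_F$. Set $\rho_*=1/(4(q+1)^2)$. We use three ways in which recovery fails.

**(i) Stalling.** If $\rho\,\Gamma(F)\ge1$, the iterates for $F$ remain zero.

**(ii) Divergence.** Let $H$ be a tight frame with $n_H$ columns and redundancy $\kappa\ge4$, and let $\rho\le1/(\kappa n_H)$. Since $G^2=\kappa G$,
$$g^{(t+1)}=(1-\kappa)g^{(t)}+Gw^{(t)}. \tag{8}$$
Here $\|Gw^{(t)}\|_2\le\kappa\sqrt{n_H}\,b^{(t)}\le\kappa n_H\rho\|g^{(t)}\|_2\le\|g^{(t)}\|_2$. Thus $\|g^{(t)}\|_2$ at least doubles at every layer.

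**(iii) A wrong limit.** If $\mu_F\le\rho$ and $\rho\,\Gamma(F)\le\rho_*$, then $\Delta_q\otimes F$ does not recover $\delta_1\otimes\delta_1$.

To see this, suppose $x^{(t)}=z^{(t)}\otimes\delta_1$ and put $h^{(t)}=\Delta_q^T\Delta_q(\delta_1-z^{(t)})$. Then
$$g^{(t)}=h^{(t)}\otimes F^TF\delta_1,\qquad b^{(t)}=\rho\,\Gamma(F)\|h^{(t)}\|_\phi\ge\mu_F\|h^{(t)}\|_\infty .$$
So the product form persists, and $z^{(t)}$ follows (1) for $\Delta_q$ with multiplier $\rho\,\Gamma(F)$. In particular, $b^{(t)}\le\|h^{(t)}\|_\infty/(4(q+1))$. Identity (8) for the simplex gives
$$\|h^{(t+1)}\|_\infty\le\|h^{(t)}\|_\infty/q+2b^{(t)}\le\tfrac12\|h^{(t)}\|_\infty .$$
As $\|h^{(0)}\|_\infty=1$, we obtain $\sum_tb^{(t)}\le1/(2(q+1))$. Since $\mathbf 1^Th^{(t)}=0$, each layer changes $\mathbf 1^Tz^{(t)}$ by at most $(q+1)b^{(t)}$. Hence $|\mathbf 1^Tz^{(t)}|\le1/2$ for all $t$, and $z^{(t)}\not\to\delta_1$.

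*General dictionaries.* Let $H=\Delta_q^{\otimes N}$, with $N$ so large that
$$\Gamma(H)=(1+q^{1-\phi})^{N/\phi}\ge2/\rho_*,\qquad \kappa=(1+1/q)^N\ge4 .$$
By (i), $H$ fails for $\rho\ge\rho_*/2$. By (iii) with $F=[1]$ and $\mu_F=0$, the simplex fails for $0\le\rho\le\rho_*$. Thus $A=H\oplus\Delta_q$ proves the first assertion.

*Tight frames.* By (ii), $H$ also fails for $\rho\le\rho_{**}:=1/(\kappa n_H)$. For an integer $L\geq1$, let
$$F=\bigotimes_{j=Lq^{N-1}}^{L(q+1)^{N-1}-1}\Delta_j .$$
Its redundancy telescopes to $K=(1+1/q)^{N-1}>1$, so $A=H\oplus(\Delta_q\otimes F)$ is a tight frame. Also $\mu_F=1/(Lq^{N-1})\to0$ as $L\to\infty$. The squares of the entries of $F^TF\delta_1$ other than the first sum to $K-1$.

- If $\phi<2$, then $\Gamma(F)^\phi\ge(K-1)\mu_F^{\phi-2}\to\infty$. For large $L$, (i) applies to the second block for all $\rho\ge\rho_{**}$.
- If $\phi>2$, then $\Gamma(F)^\phi\le1+(K-1)\mu_F^{\phi-2}\to1$. For large $L$, (iii) applies for all $\rho\in[\rho_{**},\rho_*/2]$.

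Every multiplier therefore fails on one of the two blocks. In both constructions, Lemma 2 gives $\mu(A)=1/q$ and $A^T\in\mathcal W(A)$. ∎

### B.5. Proof of Theorem 4

We encode the machine in a scalar recurrence, store its recent terms in the error vector, and then choose $G$ so that the threshold computes the next term.

#### Step 1: a scalar recurrence

**Lemma 3.** *For every two-counter machine there are an integer $s$ with $3\nmid s+1$, rational linear forms $\ell_0,\dots,\ell_P$ on $\mathbb R^s$, and $\epsilon>0$ with the following property. From each input one can compute positive rationals $u_{-1},\dots,u_{-s}$ such that*
$$u_t=\ell_0(\mathbf u_t)+\sum_{j=1}^P|\ell_j(\mathbf u_t)|,\qquad \mathbf u_t=(u_{t-1},\dots,u_{t-s}),\qquad t\ge0,$$
*satisfies:*

1. *$\ell_0(\mathbf u_t)\ge u_{t-1}/2$ and $u_t\le(1-\epsilon/2)u_{-1}$ for $t\ge0$, and $u_t\ge u_{t-1}/2$ for $t>-s$.*
2. *If the machine halts, $u_t\to0$ geometrically. Otherwise $u_t$ has no limit.*

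**Proof.** *Configurations.* Give each instruction a triple $(a,\alpha,\beta)$. When the counters are $(c_1,c_2)$, the active instruction holds $(1,2^{-c_1},2^{-c_2})$ and all others hold zero. In one step, each triple is replaced by the sum of the messages that it receives:

- An increment of the first counter sends $(a,\alpha/2,\beta)$ to its successor.
- A test of the first counter uses the auxiliary values $f=(2\alpha-a)_+$ and $f'=(\beta+2\alpha-2a)_+$. It sends $(f,f,f')$ to its zero branch and $(a-f,\,2\alpha-2f,\,\beta-f')$ to its other branch.
- The second counter is treated symmetrically.
- A halting instruction sends half of its triple to itself.

At an active test, $(f,f')=(1,\beta)$ if $c_1=0$, and $(f,f')=(0,0)$ otherwise. Inactive instructions send zero. These rules therefore follow the machine.

Let the *marker* $\zeta$ be the sum of the first components of all triples. It equals $1$ until the machine halts and then halves at each step. All triple entries and auxiliary values lie in $[0,\zeta]$.

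*Serialization.* Write each configuration as a block of length $P=2L$, where $L$ is a sufficiently large multiple of $3$. Positions $1$ and $L$ hold $\zeta$. Between them come the triples, then their auxiliary values, then zero padding. Positions $L+1,\dots,2L$ hold zeros.

Concatenate the blocks into $(\omega_t)_{t\ge-2P}$, and let $\zeta_t$ be the marker of the block containing $t$. For $t\ge0$, let $\boldsymbol\omega_t=(\omega_{t-1},\dots,\omega_{t-2P})$. The rules above provide rational linear forms $\chi_1,\dots,\chi_P$, independent of the input, such that $\omega_t=(\chi_j(\boldsymbol\omega_t))_+$ whenever $t\ge0$ has position $j$.

We now remove the dependence on position. Let $\sigma_j(\boldsymbol\omega_t)$ be the sum of $\omega_{t-k}$ over those $k\in\{1,\dots,P\}$ for which $j-k$ is congruent modulo $P$ to one of $L+1,\dots,2L$. If $t$ has position $j$, this sum vanishes. Otherwise it runs over a different arc of $L$ cyclically consecutive positions. Every such arc contains position $1$ or $L$, so the sum includes a marker.

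The window meets at most three blocks, so each marker in it is at least $\|\boldsymbol\omega_t\|_\infty/4$. Put $\psi_j=\chi_j-4\|\chi_j\|_1\sigma_j$, where $\|\chi_j\|_1$ is the norm of the coefficient vector. Then $\psi_j$ agrees with $\chi_j$ at position $j$ and is nonpositive at every other position. Hence
$$\omega_t=\sum_{j=1}^P(\psi_j(\boldsymbol\omega_t))_+\qquad(t\ge0). \tag{9}$$

*A positive offset.* Put $K=8\sum_j\|\psi_j\|_1$. Choose a rational $\epsilon\in(0,1/4]$ so small that $2/\epsilon\ge K$ and $\theta:=1-\epsilon$ satisfies $\theta^P\ge K/(K+1)$. Set $s=2P+1$, so that $s+1=4L+2$ is not divisible by $3$. Define $(u_t)_{t\ge-s}$, backwards and forwards, by
$$u_{-1}=2/\epsilon,\qquad u_t=\theta u_{t-1}+\omega_t\quad(t\ge-2P). \tag{10}$$
The initial values depend only on the first two blocks, so they are computable.

Since $0\le\omega_t\le1$, induction gives $u_t\ge2/\epsilon$ for $t<0$ and $u_t\le2/\epsilon-1$ for $t\ge0$. Also $u_t\ge\theta u_{t-1}$.

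Next, $u_t\ge K\zeta_t$ for all $t\ge-2P$. This is clear for $t<0$. For $t\ge0$, the last $P$ terms of $\omega$ include a marker, and markers do not increase. By induction,
$$u_t\ge\theta^P(u_{t-P}+\zeta_t)\ge\theta^P(K+1)\zeta_t\ge K\zeta_t .$$

By (10), $\boldsymbol\omega_t$ is a fixed linear function of $\mathbf u_t$. Through this function, define
$$\ell_j=\psi_j/2\quad(j\ge1),\qquad \ell_0=\theta u_{t-1}+\tfrac12\sum_j\psi_j .$$
The required recurrence follows from (9) and $z_+=(z+|z|)/2$. Since $\|\boldsymbol\omega_t\|_\infty\le4\zeta_{t-1}$,
$$\Big|\tfrac12\sum_j\psi_j(\boldsymbol\omega_t)\Big|\le K\zeta_{t-1}/4\le u_{t-1}/4 .$$
Thus $\ell_0(\mathbf u_t)\ge u_{t-1}/2$.

If the machine halts, $\omega_t$ and hence $u_t$ decay geometrically. Otherwise $u_t-\theta u_{t-1}$ takes both values $0$ and $1$ infinitely often, so $u_t$ has no limit. ∎

#### Step 2: storing the recurrence in the error

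From now on, $\mu$ is rational and sufficiently small, and $\rho=\mu/(1-\mu s)$. The required smallness and all constants in $O(\cdot)$ depend only on the machine.

Let $T$ be the adjacency matrix of the path on $s$ vertices, let $\Sigma=\mathrm{diag}(-1,1,\dots,1)$, and put $J=\Sigma T\Sigma/4$. Then $J$ is symmetric, has zero diagonal, and satisfies $\|J\|_2\le1/2$.

We claim that $\mathbf 1,J\mathbf 1,\dots,J^{s-1}\mathbf 1$ form a basis. The matrix $T$ has simple spectrum, with eigenvectors $(\sin2i\varphi_k)_{i=1}^s$, where $\varphi_k=\pi k/(2s+2)$ and $1\le k\le s$. Their inner products with $\Sigma\mathbf 1$ are
$$-2\sin2\varphi_k\quad(k\text{ even}),\qquad \cot\varphi_k\,(1-4\sin^2\varphi_k)\quad(k\text{ odd}).$$
None vanishes, because $3k\ne s+1$. This proves the claim.

Put $E=\mu J$ and write $\det(zI-E)=z^s+\pi_1z^{s-1}+\dots+\pi_s$. Define
$$v_1=\mathbf 1,\qquad v_{k+1}=Ev_k+\pi_k\mathbf 1\quad(1\le k\le s).$$
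Cayley–Hamilton gives $v_{s+1}=0$. Moreover, $\pi_k=O(\mu^k)$, and the vectors $\mu^{1-k}v_k$, $1\le k\le s$, form a rational basis independent of $\mu$. For $t\ge0$, set
$$e_t=\sum_{k=1}^su_{t-k}v_k,\qquad b_t=u_t+\sum_{k=1}^s\pi_ku_{t-k}.$$
Direct substitution and the bound $u_{t-k}\le2^{k-1}u_{t-1}$ give
$$e_{t+1}=Ee_t+b_t\mathbf 1,\qquad e_t=u_{t-1}(\mathbf 1+O(\mu)). \tag{11}$$
By Lemma 3, the following therefore hold entrywise for every input and every $t\ge0$:
$$0<e_{t+1}<e_0,\qquad (I-E)e_t>0. \tag{12}$$

Since the $v_k$ form a basis, $\mathbf u_t$ is a linear function of $e_t$. Hence there are rational linear forms $f_j$, independent of the input and with coefficients $O(\mu^{1-s})$, such that
$$b_t=f_0(e_t)+\sum_{j=1}^P|f_j(e_t)|,\qquad f_0(e_t)=\ell_0(\mathbf u_t)+\sum_k\pi_ku_{t-k}\ge u_{t-1}/3. \tag{13}$$

#### Step 3: a sufficient condition for simulation

Let $S=\{1,\dots,s\}$, and identify rows of $G_{:,S}$ with linear forms on $\mathbb R^s$. Given a form $h$ with coefficients $O(1)$ and an integer $M\ge1/\rho$, define the *program rows* to be $M$ copies of each of
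$$\frac{f_0-\rho h}{\rho M},\quad\frac{f_1}{\rho M},\quad\dots,\quad\frac{f_P}{\rho M}.$$

**Lemma 4.** *Suppose $G_{SS}=I-E$ and the rows of $G_{S^c,S}$ include the program rows. Suppose all remaining rows of $G_{:,S}$, including those in $S$, are nonnegative on every $e_t$ and sum to $h$. Finally, suppose each nonzero row of $G_{S^c,S}$ occurs at least $1/\rho$ times. Then (1), with $\phi=1$, simulates the machine.*

**Proof.** By (11) and (13), $(f_0-\rho h)(e_t)>0$ for small $\mu$. The hypotheses then give
$$\rho\|G_{:,S}e_t\|_1=\rho h(e_t)+(f_0-\rho h)(e_t)+\sum_{j\ge1}|f_j(e_t)|=b_t .$$
Take $x^\star=(e_0,0)$, which is rational and computable from the input. We show by induction that $x^{(t)}=(e_0-e_t,0)$. This holds at $t=0$.

If it holds at $t$, then $b^{(t)}=b_t$. Each nonzero entry of $g^{(t)}$ outside $S$ is repeated at least $1/\rho$ times, so its modulus is at most $b_t$. These coordinates of the iterate remain zero. On $S$, the argument of the shrinkage is
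$$e_0-Ee_t=(e_0-e_{t+1})+b_t\mathbf 1 .$$
By (12), shrinking it gives $e_0-e_{t+1}>0$, which completes the induction. Definition 2 now follows from (12), Lemma 3 and the independence of the $v_k$. ∎

#### Step 4: proof of part (a)

Let $\mu=1/q$, so that $1/\rho=q-s$. We construct unit vectors whose outer products sum to $(q+1)I$, and obtain $A$ as their Naimark complement.

Put $B=(I+J)^{1/2}$. Its $s$ columns are unit vectors. Associate with each $p\in\mathbb R^s$ the row $\mu p^TB$. Set
$$\eta=\frac{B\mathbf 1}{\|B\mathbf 1\|_2},\qquad \beta=1-\frac1{4s},\qquad \bar p=\sqrt{\frac{\beta}{8s}}\,\eta,\qquad h=\mathbf 1^T(I-E)+8s\,\bar p^TB .$$

*Program vectors.* Take the vectors $p$ associated with the program rows for this $h$, and let $R$ be the sum of their outer products. For fixed $q$, the matrix $R$ is proportional to $1/M$. Choose an even $M\ge q$ with $\|R\|_2\le1$. Each program vector then has norm at most $1$.

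*Filler vectors.* Define
$$Q=\frac{(q+1)I-B^2-R-\beta q\,\eta\eta^T}{8q}.$$
For $q\ge6s$ we have $0\preceq Q\preceq I/4$. Let $\xi_1,\dots,\xi_s$ be the columns of $Q^{1/2}$, and take $4q$ copies of each of the $2s$ vectors $\bar p\pm\xi_k$. Their norms are at most $8^{-1/2}+1/2<1$.

The outer products of the fillers sum to $\beta q\,\eta\eta^T+8qQ$. Summing over program and filler vectors together gives
$$B^2+\sum_ppp^T=(q+1)I. \tag{14}$$

The rows associated with the fillers sum to $8s\,\bar p^TB$. Each of them is positive on every $e_t$. Indeed, (11) gives $\eta_t:=Be_t/\|Be_t\|_2=\eta+O(\mu)$, so
$$\langle\bar p,\eta_t\rangle\ge\sqrt{\frac3{32s}}-O(\mu),\qquad \langle\xi_k,\eta_t\rangle^2\le\eta_t^TQ\eta_t\le\frac1{32s}+O(\mu).$$

*Completion to unit vectors.* Pair up equal vectors $p$, which is possible because all multiplicities are even. For each pair, introduce a new orthogonal coordinate with unit vector $o$, and replace the pair by
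$$-p\pm\sqrt{1-\|p\|_2^2}\;o .$$
Together with the columns of $B$, these are unit vectors. By (14), their outer products sum to $(q+1)I_s\oplus D$, where $D$ is diagonal with entries in $[0,2]$. Taking traces shows that $\mathrm{tr}\,D$ is an integer.

Fillmore's theorem [22] states that a positive semidefinite matrix whose trace is an integer at least equal to its rank is a sum of rank-one orthogonal projections. Over the reals, this is also a special case of the Schur–Horn theorem. Apply it to $(q+1)I-D$ and add the resulting unit vectors, which are orthogonal to $\mathbb R^s$. Finally, add one more coordinate and $q+1$ copies of its unit vector.

*The dictionary.* Let $Z$ be the Gram matrix of all these vectors, with the columns of $B$ listed first. Then $Z$ has unit diagonal and $Z/(q+1)$ is an orthogonal projection. Hence
$$G:=I-\mu(Z-I)=\frac{q+1}{q}\Big(I-\frac Z{q+1}\Big)$$
equals $A^TA$ for a tight frame $A$ of redundancy $1+1/q$. Its off-diagonal entries have modulus at most $1/q$, and the last $q+1$ columns of $A$ form a simplex. Lemma 2 gives $\mu(A)=1/q$ and $A^T\in\mathcal W(A)$.

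We have $G_{SS}=I-\mu J$. The rows of $G_{S^c,S}$ are the program rows, the filler rows and zero rows. Together with (12), this verifies every hypothesis of Lemma 4.

Each step of the construction solves a solvable polynomial system with real algebraic coefficients. Such a system has a real algebraic solution, so $A$ can be chosen with algebraic entries. This proves (a).

#### Step 5: proof of part (b)

Since $A$ is rational, linear programming shows that $\mu$ is rational and that some $U^0\in\mathcal W(A)$ is rational. Take $h=\mathbf 1^T(I-E)$.

The coefficient bound preceding (13) allows us to choose $M=O(\mu^{-s-1})$, with $M\ge1/\rho$, so that all program entries have modulus at most $\mu$. For small $\mu$, we have $s+(P+1)M\le\mu^{-s-2}\le n$. Let $X\in\mathbb Q^{n\times s}$ consist of $I-E$, then the program rows, then zero rows.

For each row index $i$, put $S_i=S\cup\{i\}$ and define
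$$U_{i,:}=U^0_{i,:}+\alpha^TU^0_{S_i,:},$$
where $\alpha$ is determined by $(UA)_{i,S}=X_{i,:}$ and $(UA)_{ii}=1$. These conditions are consistent when $i\in S$, because $E$ has zero diagonal.

This is a rational linear system with matrix $(U^0A)_{S_i,S_i}=I+O(\mu)$ and right-hand side $O(\mu)$. Hence $\alpha$ is rational and $\|\alpha\|_1=O(\mu)$. The prescribed off-diagonal entries have modulus at most $\mu$. For $j\notin S_i$,
$$|(UA)_{ij}|\le\mu+\mu\|\alpha\|_1\le\mu+C\mu^2 .$$
Finally, $(UA)_{:,S}=X$ satisfies the hypotheses of Lemma 4 by (12). This proves (b). ∎
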